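# A Short Proof of the Probabilistic Upper Bound on Differential Entropy

Claude

*Autonomous unpublished manuscript*

*Abstract*— DeStefano and Learned-Miller bounded the entropy of an unknown distribution on a known interval, at any prescribed confidence, by the entropy of a string pulled tight through a confidence band. A short, self-contained proof of their result is given, with the same constants and for every sample size. The confidence level comes from comparing volumes in two cubes, and the Dvoretzky–Kiefer–Wolfowitz–Massart inequality is not assumed. A single finite induction then shows that the maximum entropy distribution exists, is unique, and is the one their algorithm computes.

## I. INTRODUCTION

A distribution function $F$ on a bounded interval, with density $f$, has differential entropy

$$H(F)=-\int f(x)\log f(x)\,dx. \tag{1}$$

Logarithms are natural and $0\log 0=0$. The integrand $-f\log f$ is at most $1/e$, so $H(F)$ is well defined in $[-\infty,\infty)$. When $F$ has no density, $H(F)=-\infty$.

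DeStefano and Learned-Miller [2] turned a sample from $F$ into an upper confidence bound on $H(F)$. Their argument has two halves: $F$ probably lies in a band around the empirical distribution, and a taut string has the largest entropy in that band. We simplify both.

For the first half, [2] quotes the inequality of Dvoretzky, Kiefer, and Wolfowitz [3] with its sharp constant, a difficult theorem of Massart [6]. Reeve [8] found a much shorter proof, using a continuous-time martingale whose parameter is chosen by a saddle-point argument. Le Boudec [5] has since given another elementary proof.¹ We borrow Reeve's weights $(1+\lambda/t)^i$, but we write down a suitable $\lambda$ explicitly, so no saddle point is needed. A volume count replaces the martingale. It splits the event by a crossing index, a classical device associated with the exact law of the one-sided Kolmogorov–Smirnov statistic [1].

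For the second half, [2] derives the shape of a maximizer whose existence is taken for granted. Taut strings are known to optimize general convex functionals. Overgaard [7] gives a variational proof, and Zafer and Modiano [10] argue by replacing arcs with chords. The closest argument to ours is that of Tutuncuoglu and Yener [9, Thm. 1], and the observation that a competing curve must cross the algorithm's line is theirs. They assume an optimum and exclude four regions by contradiction. We use one crossing per knot to transform an arbitrary competitor into the string. This needs no existence theorem, no structural lemmas, and no optimality conditions.

¹ We know [5] only from its abstract. Our step-by-step comparison is therefore with [8], and we do not exclude overlap with [5].

## II. THE BOUND

Let $x_1,\dots,x_n$, with $n\ge1$, be independent draws from a distribution $F$ on a known interval $[y_0,y_{n+1}]$. Write $y_1\le\dots\le y_n$ for the sorted sample. Fix a confidence level $\alpha\in[0,1)$ and put

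$$\epsilon=\sqrt{\frac1{2n}\log\frac{2}{1-\alpha}},\qquad\text{so that}\qquad 1-2e^{-2n\epsilon^2}=\alpha. \tag{2}$$

We need one inequality from calculus.

*Lemma 1:* There is a $\lambda>0$ such that, for all $t>0$,

$$\left(1+\frac\lambda t\right)^{t+\epsilon}\ \ge\ (1+\lambda)\,e^{2\epsilon^2}. \tag{3}$$

*Proof:* Let $\theta=4\epsilon$. Since $\theta>1-e^{-\theta}$, we can define $p>0$ and $\lambda>0$ by

$$1+\frac\epsilon p=\frac{\theta}{1-e^{-\theta}},\qquad \lambda=p\,(e^\theta-1).$$

The logarithm of the left side of (3) is

$$\varphi(t)=(t+\epsilon)\log\Big(1+\frac\lambda t\Big)=\int_0^\lambda\frac{ds}{1+(s-\epsilon)w},\qquad w=\frac1{t+\epsilon}.$$

The denominator is positive and affine in $w$, so the integral is convex in $w$. Hence any stationary point of $\varphi$ is a global minimum. By the choice of $p$,

$$\varphi'(p)=\log\Big(1+\frac\lambda p\Big)-\frac{p+\epsilon}{p}\cdot\frac{\lambda}{p+\lambda}=\theta-\Big(1+\frac\epsilon p\Big)(1-e^{-\theta})=0.$$

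Thus $\varphi(t)\ge\varphi(p)=p\theta+4\epsilon^2$ for all $t>0$.

For the right side we repeat Hoeffding's estimate [4]. On $x\geq 0$, the function $h(x)=\log(1+p(e^x-1))$ satisfies $h(0)=0$, $h'(0)=p$, and $h''=h'(1-h')\le\frac14$. Therefore

$$\log(1+\lambda)=h(\theta)\le p\theta+\theta^2/8=p\theta+2\epsilon^2\le\varphi(t)-2\epsilon^2 .\qquad∎$$

*Lemma 2:* If $F$ is continuous, then with probability at least $\alpha$,

$$\frac in-\epsilon\ <\ F(y_i)\ <\ \frac{i-1}n+\epsilon\qquad\text{for all } i=1,\dots,n. \tag{4}$$

*Proof:* The point $(F(x_1),\dots,F(x_n))$ is uniform in $[0,1]^n$, and its sorted coordinates are the $F(y_i)$. Put $c_i=i/n-\epsilon$. Say that a point of $\mathbb R^n$ has *type* $i$ if $i$ is the largest index for which its $i$-th smallest coordinate is at most $c_i$. Equivalently, $i$ of its coordinates are at most $c_i$, and the other $n-i$, when sorted, exceed $c_{i+1},\dots,c_n$ respectively.

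Suppose $c_i>0$ and $r\ge0$, and consider the points of type $i$ in the cube $[-r,1]^n$. The $i$ small coordinates range freely over $[-r,c_i]$, and the condition on the others does not involve $r$. These points therefore have volume $V_i\,(c_i+r)^i$, where $V_i\ge0$ does not depend on $r$.

Some lower bound in (4) fails exactly when our random point has a type. Types with $c_i\le0$ have probability zero. Taking $r=0$, the probability of such a failure is

$$P=\sum_{i:\,c_i>0}V_i\,c_i^{\,i}.$$

Now take $r=\lambda$. The types are disjoint and $i=n(c_i+\epsilon)$, so the $n$-th power of (3) at $t=c_i$ gives

$$(1+\lambda)^n\ \ge\ \sum_{i:\,c_i>0}V_i\,c_i^{\,i}\Big(1+\frac{\lambda}{c_i}\Big)^{i}\ \ge\ (1+\lambda)^n\,e^{2n\epsilon^2}\,P.$$

Thus $P\le e^{-2n\epsilon^2}$. The upper bounds in (4) are the lower bounds for the uniform point $(1-F(x_1),\dots,1-F(x_n))$. So (4) fails with probability at most $2e^{-2n\epsilon^2}=1-\alpha$. ∎

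### A. Pegs

Following [2], place a lower and an upper *peg* over each $y_i$, $1\le i\le n$, at heights

$$l_i=\max\Big\{0,\ \frac{i}{n+1}-\epsilon\Big\},\qquad u_i=\min\Big\{1,\ \frac{i}{n+1}+\epsilon\Big\}. \tag{5}$$

Set $l_0=u_0=0$ and $l_{n+1}=u_{n+1}=1$. A function *clears gate* $i$ if its value at $y_i$ lies in $[l_i,u_i]$. Let $\mathcal C$ be the set of distribution functions on $[y_0,y_{n+1}]$ that clear every gate.

When $y_0,\dots,y_{n+1}$ are distinct, the algorithm of Section III selects pegs $(a_0,b_0),\dots,(a_m,b_m)$, called *knots*. Let $F_M$ be the polygon joining them, and let

$$H_M=-\sum_{q=0}^{m-1}(b_{q+1}-b_q)\log\frac{b_{q+1}-b_q}{a_{q+1}-a_q}. \tag{6}$$

If two of the $y_i$ coincide, set $H_M=-\infty$. The result of [2] is the following.

*Theorem:*

(a) If $y_0<\dots<y_{n+1}$, then $F_M$ is the unique distribution of maximum entropy in $\mathcal C$, and $H(F_M)=H_M$.²

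(b) For every distribution $F$ on $[y_0,y_{n+1}]$, with or without a density, $H(F)\le H_M$ with probability at least $\alpha$.

² Since $F_M$ clears every gate and is linear between gates, it lies between the polygons $F_l$ and $F_u$ through the lower and upper pegs. It is therefore also the maximizer in the smaller class of distributions confined between those polygons, as stated in [2].

## III. THE STRING-TIGHTENING ALGORITHM

We state the algorithm of [2] in terms of slopes, as in [9].³ The first knot is $(y_0,0)$. Suppose the current knot is $K=(y_k,b)$, with $k\le n$. For $i>k$, the lines through $K$ that clear gate $i$ are those with slope in

$$S_i=\left[\frac{l_i-b}{y_i-y_k},\ \frac{u_i-b}{y_i-y_k}\right].$$

If $S_{k+1},\dots,S_{n+1}$ have a common point, the next knot is $(y_{n+1},1)$ and the algorithm stops.

Otherwise, let $j$ be the first index with $S_{k+1}\cap\dots\cap S_j=\emptyset$. Then $S_j$ lies wholly above or wholly below the nonempty interval $W=S_{k+1}\cap\dots\cap S_{j-1}$.

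- If it lies above, take the line through $K$ with slope $\max W$. This line meets an upper peg $(y_i,u_i)$ with $k<i<j$, and the rightmost such peg is the next knot.
- If it lies below, do the same with $\min W$ and the lower pegs.

Each step moves to the right, so there are at most $n+1$ steps.

³ In the language of [2], the upper peg over $y_i$ is *reachable* when $\max S_i\in S_{k+1}\cap\dots\cap S_i$. The rightmost reachable upper peg is thus the last one before gate $j$ on the line of slope $\max W$, and likewise for lower pegs and $\min W$. So $W$ is the *wedge* of [2], and $j$ is the first gate lying to one side of it.

*Lemma 3:* Let $K$ and $K'$ be consecutive knots, and let $G\in\mathcal C$ have a density and pass through $K$. Then some $\tilde G\in\mathcal C$ with a density agrees with $G$ up to $K$, follows the segment $KK'$, and satisfies $H(\tilde G)\ge H(G)$. The inequality is strict if $H(G)$ is finite and $\tilde G\ne G$.

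*Proof:* Let $L$ be the line through $K$ and $K'$. We claim that $G$ meets $L$ at some abscissa $z$, at or beyond $K'$, such that $L$ clears all gates in $[y_k,z]$.

If $K'$ is the last knot, take $z=y_{n+1}$. Otherwise $L$ clears gates $k,\dots,j-1$. If $S_j$ lies above $W$, then $K'=(y_i,u_i)$ and

$$G(y_i)\le u_i=L(y_i),\qquad G(y_j)\ge l_j>L(y_j).$$

By continuity, $G(z)=L(z)$ for some $z\in[y_i,y_j)$. If $S_j$ lies below $W$, exchange $l$ with $u$ and reverse the inequalities. This proves the claim.

Let $\tilde G$ equal $L$ on $[y_k,z]$ and $G$ elsewhere. This replaces the density of $G$ on $[y_k,z]$ by its average there. So $\tilde G$ is a distribution function with a density, and it clears every gate. The entropy statements are Jensen's inequality on $[y_k,z]$ for the strictly concave function $-x\log x$. ∎

*Proof of the Theorem:* (a) The class $\mathcal C$ has a member with a density, namely the polygon through the points $(y_i,\frac i{n+1})$. Take any member $G$ with a density. It passes through the first knot, and applying Lemma 3 at each knot in turn transforms it into $F_M$. Hence $F_M\in\mathcal C$ and $H(G)\le H(F_M)$.

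The density of $F_M$ is constant between knots, so $H(F_M)$ is the finite number (6). If $H(G)=H(F_M)$, no step can have changed the function, so $G=F_M$. The members of $\mathcal C$ without a density have entropy $-\infty$.

(b) If $F$ has no density, then $H(F)=-\infty$ and the bound always holds. Otherwise the $y_i$ are almost surely distinct, and (4) holds with probability at least $\alpha$. Since $\frac{i-1}n\le\frac i{n+1}\le\frac in$, (4) implies $F\in\mathcal C$. Part (a) then gives $H(F)\le H_M$. ∎

## IV. A TIGHTER BOUND

The proof uses only two facts about the heights (5). Some polygonal distribution function clears the gates, and a continuous $F$ clears them with probability at least $\alpha$. The theorem therefore also holds for the narrower gates

$$l_i=\max\Big\{0,\ \frac in-\epsilon\Big\},\qquad u_i=\min\Big\{1,\ \frac{i-1}n+\epsilon\Big\}. \tag{7}$$

Lemma 2 supplies the probability. By (2) we have $\epsilon\ge\frac1{2n}$, so the polygon with heights $\frac{2i-1}{2n}$ at $y_1,\dots,y_n$ clears these gates. Narrowing the gates can only lower $H_M$.

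The empirical distribution $F_n$ equals $i/n$ on $[y_i,y_{i+1})$. A continuous distribution function $G$ on $[y_0,y_{n+1}]$ therefore clears the gates (7) exactly when $\sup_x|G(x)-F_n(x)|\le\epsilon$. In [2] this band is identified with the slightly different one defined by (5). The theorem holds under either reading.

The theorem likewise holds for any fixed intervals $[l_i,u_i]\subseteq[0,1]$ that simultaneously contain the uniform order statistics with probability at least $\alpha>0$. Positive probability provides a nondecreasing choice of heights in the gates, and hence the required polygon. This covers the pegs built from beta distributions in [2, Sec. IV], at whatever simultaneous coverage they have.

## V. CONCLUSION

The entropy bound of [2] follows from two elementary operations. Enlarging the unit cube to $[-\lambda,1]^n$, for an explicit $\lambda$, gives the confidence level with Massart's constant. Averaging a density over at most $n+1$ intervals turns any competitor into the taut string without lowering its entropy. Beyond one-variable calculus and elementary probability, the only tool used is Jensen's inequality.
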